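\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Error Bounds for Multilevel Trace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article improves the error bound of Hallman and Troester for multilevel trace estimation. Their bound contains a spectral norm term that no sharper analysis of Hutchinson's method can remove. We give an estimator that uses the same number $m_k$ of matrix-vector products at level $k$, and for which the spectral norm may be replaced by a multiple of $\|A_k\|_F/\sqrt{m_k}$. The estimator applies an arctangent filter to the eigenvalues of a small Gaussian sketch. Its leading constant can be taken arbitrarily close to the best possible for any algorithm. We also prove lower bounds, which determine the worst-case cost at every tolerance and every failure probability $\delta\le1/4$: up to a constant factor for non-adaptive methods, and up to a factor $O((\log\log(2/\delta))^{1/3})$ for adaptive ones.
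\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_L\in\R^{d\times d}$ be symmetric matrices that are available only through matrix-vector products (matvecs), where a matvec with $A_k$ costs $C_k>0$. We study how accurately one can estimate
\begin{equation}
\tr(\widehat A)=\sum_{k=1}^L\tr(A_k),\qquad \widehat A=A_1+\dots+A_L.
\end{equation}
The problem arises when $\widehat A$ is a Chebyshev approximation to a matrix function and each $A_k$ is a block of consecutive terms, so that the later levels are small but expensive.

Hallman and Troester \cite{HT} proposed applying Hutchinson's method with $m_k$ samples at level $k$. Their main theorem has the following shape:
\begin{quote}
An error of size $\varepsilon$ has probability at most $2\exp(-\varepsilon^2/(8v+8\varepsilon b))$, where $v$ is a sum of squared Frobenius norms divided by $m_k$, and $b$ is a maximum of spectral norms divided by $m_k$.
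\end{quote}
Known inequalities lower the constant $8$ to $4$. They cannot remove the term $\varepsilon b$, because Hutchinson's estimator does have an exponential tail. This term can dominate when some level receives fewer than about $\log(1/\delta)$ samples, where $\delta$ is the failure probability. Multilevel methods are designed to take very few samples at the expensive levels, so this is a natural regime for them.

We show that a different estimator makes this term smaller, and we determine how small it can be made.

\subsection{Our approach}
Given a matrix $G$ of $m$ probe vectors, Hutchinson's method returns the sum of the eigenvalues of $G^TAG/m$. A large error is typically caused by a few of these eigenvalues being too large in magnitude. We therefore center the eigenvalues at their median and damp the outliers before summing. No extra matvecs are needed.

Suppose that $\|A_k\|_F\le\phi_k$ and that the off-diagonal part of $A_k$ has spectral norm at most $\rho_k$. For any $\eta\in(0,1]$, our estimator $\widetilde\Gamma_{\bf m}$ satisfies
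\begin{equation}\label{eq:main}
\Pr\bigl(|\widetilde\Gamma_{\bf m}-\tr(\widehat A)|\ge\varepsilon\bigr)\le
2\exp\left(\frac{-\varepsilon^2/4}{(1+\eta)\sum_k\dfrac{\phi_k^2}{m_k}+\varepsilon\max_k\min\Bigl\{\dfrac{\rho_k}{m_k},\dfrac{c_0\phi_k}{\eta^3m_k^{3/2}}\Bigr\}}\right),
\end{equation}
where $c_0$ is an absolute constant. The second entry of the minimum is new. It enlarges the exponent by a factor of order up to $\sqrt{m_k}$. For a single level, it extends the worst-case range of sub-Gaussian behavior from $\log(1/\delta)\ll m$ to $\log(1/\delta)\ll m^2$.

Our proof gives $c_0=10^{11}$, which we have not tried to optimize. The results concern rates and leading constants, and we make no claim about practical speedups.

\subsection{Summary of contributions}
\begin{itemize}
\item Equation \eqref{eq:filtered} defines a non-adaptive trace estimator, and Theorem \ref{thm:single} bounds its exponential moments with no separate assumption on the spectral norm.
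\item Theorem \ref{thm:main} proves \eqref{eq:main} and gives sufficient sample sizes. It contains the theorem of \cite{HT}, with $4$ in place of $8$, as a special case.
\item Theorem \ref{thm:lower} shows that no algorithm, adaptive or not, can improve the constant $4$ or the power $3/2$ in \eqref{eq:main}.
\item Corollary \ref{cor:cost} gives the optimal cost in terms of all the parameters.
\end{itemize}

\subsection{Outline}
Earlier work is reviewed in Section \ref{sec:background}. The estimator is defined in Section \ref{sec:method} and analyzed in Section \ref{sec:upper}. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} lists open questions.

\subsection{Notation}
We write $B_k$ for $A_k$ with its diagonal set to zero, and ${\bf m}=\{m_k\}_{k=1}^L$ for the sample sizes, which are positive integers. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. A Gaussian vector or matrix has independent $N(0,1)$ entries. We put $x_+=\max\{x,0\}$ and $\gamma=\log(2/\delta)$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

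\section{Background}\label{sec:background}

\subsection{Hutchinson's method}
Hutchinson's estimator \cite{Hut} is the average of $m$ independent copies of $z^TAz$, where $z$ is a Rademacher vector. Its tails are controlled by the following sharp Hanson--Wright inequality, which is proved for a more general class of vectors in \cite{Sko}.

\begin{theorem}[Sk\'orski]\label{thm:hw}
If $z$ is Gaussian or Rademacher and $A$ is symmetric with $\|A\|_2<1/2$, then
\[
\log\E\exp(z^TAz-\tr A)\le\frac{\|A\|_F^2}{1-2\|A\|_2}.
\]
\end{theorem}

We need only two classical cases. For Gaussian $z$, diagonalize $A$ and use $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$. For Rademacher $z$ and $A$ with zero diagonal, the form is affine in each coordinate, so $\cosh x\le e^{x^2/2}$ allows the coordinates to be replaced by Gaussians one at a time.

\subsection{Multilevel estimators}
Let $\Gamma_{\bf m}$ be the sum of independent Hutchinson estimators for the $A_k$. Building on a bound of Cortinovis and Kressner \cite{CK}, the following guarantee is obtained in \cite[Theorem 4.2]{HT}.

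\begin{theorem}[Hallman/Troester]\label{thm:ht}
For all $\varepsilon>0$,
\[
\Pr\bigl(|\Gamma_{\bf m}-\tr(\widehat A)|\ge\varepsilon\bigr)\le2\exp\left(\frac{-\varepsilon^2/8}{\sum_k\|B_k\|_F^2/m_k+\varepsilon\max_k\|B_k\|_2/m_k}\right).
\]
\end{theorem}

Using Theorem \ref{thm:hw} in their proof replaces $8$ by $4$. We regard the resulting bound as the state of the art.

\subsection{Robust means and variance reduction}
Damping outliers to obtain a sub-Gaussian estimator with a sharp constant is an idea of Catoni \cite{Cat}. Minsker \cite{Min} applies such damping to the eigenvalues of random matrices, and Lee and Valiant \cite{LV} use it to correct a preliminary robust estimate. For $m$ independent scalar samples of finite variance, sub-Gaussian guarantees are limited to $\log(1/\delta)=O(m)$ \cite{DLLO}. We pass this limit by using the whole sketch $G^TAG$. The fact that the outlying eigenvalues of this sketch follow the large eigenvalues of $A$ is used for eigenvalue estimation in \cite{SW}.

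Hutch++ \cite{MMMW} and its non-adaptive version \cite{JPWZ} remove large eigenvalues by low-rank approximation. The guarantees in those papers require at least a constant times $\log(1/\delta)$ matvecs, and so do not cover the regime of interest here.

\subsection{Lower bounds}
Woodruff, Zhang, and Zhang \cite[Theorem 4.2]{WZZ} show that for one level and $\varepsilon<\phi_1$, every adaptive method needs $\Omega(\phi_1^2\varepsilon^{-2}\log(1/\delta))$ matvecs. Hutchinson's method thus has optimal order in that range. Our improvement concerns levels with $\phi_k<\varepsilon$. Such a level cannot simply be dropped, since its trace may be as large as $\sqrt d\,\phi_k$.

\section{Filtered multilevel trace estimation}\label{sec:method}
For $\kappa\ge0$, let $\psi_\kappa$ be the odd function given by
\[
\psi_\kappa(u)=\begin{cases}u&0\le u\le\kappa,\\ \kappa+\frac12\arctan\bigl(2(u-\kappa)\bigr)&u>\kappa.\end{cases}
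\]
Let $A$ be symmetric and let $G\in\R^{d\times m}$ be Gaussian. Write $x_i=\lambda_i(G^TAG/m)$, and let $\bar x=x_{\lceil m/2\rceil}$ be the median eigenvalue. The \emph{filtered estimator} with scale $t>0$ is
\begin{equation}\label{eq:filtered}
\Psi_{m,t}(A)=m\bar x+\frac1t\sum_{i=1}^m\psi_\kappa\bigl(t(x_i-\bar x)\bigr).
\end{equation}
If every $x_i$ is within $\kappa/t$ of the median, this equals Hutchinson's estimate with Gaussian probes.

\subsection{Cost estimates}
Computing \eqref{eq:filtered} takes $m$ matvecs, all chosen in advance, and $O(m^2d+m^3)$ further operations. As in \cite{HT}, we count only matvecs, so sample sizes ${\bf m}$ have cost $\sum_km_kC_k$.

\subsection{Parameter selection}\label{sec:parameters}
Fix $\varepsilon>0$, $\eta\in(0,1]$, and a set $\mathcal F\subseteq\{1,\dots,L\}$ of levels at which filtering is allowed. For $k\notin\mathcal F$, take any bounds $v_k\ge\|B_k\|_F^2$ and $b_k\ge\|B_k\|_2$. For $k\in\mathcal F$, take any positive $\phi_k\ge\|A_k\|_F$ and set
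\[
v_k=(1+\eta)\phi_k^2,\qquad b_k=\frac{c_0\phi_k}{\eta^3\sqrt{m_k}},\qquad c_0=10^{11}.
\]
We assume that some $v_k$ is positive, and define
\[
v=\sum_k\frac{v_k}{m_k},\quad b=\max_k\frac{b_k}{m_k},\quad\lambda=\frac{\varepsilon}{2(v+\varepsilon b)},\quad\kappa=\frac\eta{200},\quad\theta=1-40\kappa,\quad t_k=\frac{\lambda}{\theta m_k}.
\]
At level $k$ we use $\Psi_{m_k,t_k}(A_k)$ if $k\in\mathcal F$ and $t_k\phi_k\ge\kappa$. Otherwise we use Hutchinson's estimator with $m_k$ Rademacher probes. The levels are sampled independently, and $\widetilde\Gamma_{\bf m}$ is the sum of the $L$ estimates.

\section{Error bounds for filtered methods}\label{sec:upper}
We first analyze a single level and then combine the levels. Throughout this section,
\[
h(y)=\tfrac12(y-1-\log y),\qquad q(u)=\min\{1,4u^2\}.
\]
The function $h$ is the large deviation rate of $\chi^2_m/m$. The following lemma explains the choice of the arctangent.

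\begin{lemma}\label{lem:scalar}
For all real $a\ne0$ and all $y>0$,
\[
|\psi_0(ay)-a|\le a^2+h(y),\qquad q(ay)\le16\bigl(a^2+h(y)\bigr).
\]
\end{lemma}

\begin{proof}
If $y\le2$ then $q(ay)\le16a^2$, and otherwise $h(y)\ge h(2)>1/16$. This proves the second inequality.

Since $\psi_0$ is odd, the first will follow if $F(a,u)=a+a^2+h(u/a)-\psi_0(u)$ is nonnegative whenever $au>0$. We have $\partial_aF=(p(a)-u)/(2a^2)$, where $p(a)=a+2a^2+4a^3$ is an increasing bijection of $\R$ with $p(0)=0$. For fixed $u$, the minimum of $F$ is therefore attained at $a=p^{-1}(u)$, where $y=u/a=1+2a+4a^2$. The minimum value tends to $0$ as $u\to0$, and its derivative in $u$ is
\[
\partial_uF=\frac{1+2a}{y}-\frac1{1+4u^2}=\frac{4a^2\bigl((1+2a)y^2-1\bigr)}{y(1+4u^2)}.
\]
This is positive for $a>0$ and negative for $a\le-1/2$. It is also negative for $-1/2<a<0$, since then $0<y<1$. So the derivative has the sign of $u$, and the minimum value is nonnegative.
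\end{proof}

The next lemma allows the large eigenvalues of $A$ to be treated one at a time. Inequality \eqref{eq:LM} in its proof is a form of the multiplicative Lidskii theorem of Li and Mathias \cite{LM}.

\begin{lemma}\label{lem:wishart}
Let $D=\diag(a_1,\dots,a_r)$ be nonsingular with $a_1\ge\dots\ge a_r$. Let $W=XX^T/m$, where $X\in\R^{r\times m}$ is Gaussian. If $0<\kappa<1$ and $2r\le\kappa m$, then the numbers $y_i=\lambda_i(W^{1/2}DW^{1/2})/a_i$ are almost surely positive, and
\[
\E\exp\Bigl((1-\kappa)m\sum_{i=1}^rh(y_i)\Bigr)\le(2/\kappa)^{r^2}.
\]
\end{lemma}

\begin{proof}
The matrices $D(s)=W^{s/2}DW^{s/2}$, $0\le s\le1$, are nonsingular, so their eigenvalues do not change sign. Their derivative is $\frac12\bigl((\log W)D(s)+D(s)\log W\bigr)$. Choose a piecewise analytic orthonormal eigenbasis $w_i(s)$ of $D(s)$. First-order perturbation theory gives
\[
\log y_i=\int_0^1w_i(s)^T(\log W)w_i(s)\,ds.
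\]
The function $x\mapsto h(e^x)$ is convex. Applying Jensen's inequality and summing over $i$, we obtain
\begin{equation}\label{eq:LM}
\sum_ih(y_i)\le\tr h(W).
\end{equation}

By the Bartlett decomposition \cite[Section 3.2]{Mui}, the Cholesky factor $T$ of $mW$ has independent entries, with $T_{ii}^2\sim\chi^2_{m-i+1}$ and $T_{ij}\sim N(0,1)$ for $i>j$. Moreover,
\[
m\tr h(W)=\frac12\sum_{i>j}T_{ij}^2+m\sum_ih(T_{ii}^2/m).
\]
Each off-diagonal entry contributes a factor $\kappa^{-1/2}$ to $\E\exp((1-\kappa)m\tr h(W))$. The diagonal entry with $i=j+1$ contributes $J_j(\kappa m)/J_j(m)$, where, with $x=(p-j)/2$,
\[
J_j(p)=\int_0^\infty y^{-j/2-1}e^{-ph(y)}\,dy=e^{p/2}(p/2)^{-x}\Gamma(x)=\sqrt{2\pi/x}\;e^{j/2}(1-j/p)^xe^{\omega}.
\]
Here $0<\omega<1/(12x)$ by Stirling's formula. Since $e^{-j/2}\le(1-j/p)^x\le1$, we have $J_j(m)\ge\sqrt{4\pi/m}$. For $p=\kappa m$ we have $x\ge\kappa m/4\ge1/2$, so $J_j(\kappa m)\le\sqrt{8\pi/(\kappa m)}\,e^{j/2+1/6}$. The ratio is thus at most $2\kappa^{-1/2}e^{j/2}$. The product of all the factors is at most $\kappa^{-r(r+1)/4}2^re^{r(r-1)/4}\le(2/\kappa)^{r^2}$.
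\end{proof}

\begin{theorem}\label{thm:single}
Let $A$ be symmetric with $\|A\|_F\le\phi$. Let $0<\kappa\le1/200$ and $\theta=1-40\kappa$. If $\kappa\le t\phi\le10^{-4}\kappa^3\sqrt m$, then
\[
\log\E\exp\bigl(\pm\theta mt\,(\Psi_{m,t}(A)-\tr A)\bigr)\le mt^2\phi^2.
\]
\end{theorem}

For the unfiltered Gaussian estimator, one of these two expectations is infinite as soon as $\theta t\|A\|_2\ge1/2$.

\begin{proof}
By scaling and rotation invariance we may assume that $t=1$ and that $A$ is diagonal. Put $\tau=\kappa/100$. Write $A=A'+A''$, where $A'$ holds the $r$ eigenvalues $a_1\ge\dots\ge a_r$ of magnitude greater than $\tau$. The hypothesis gives
\begin{equation}\label{eq:sizes}
r\le\phi^2/\tau^2\le10^{-4}\kappa^4m,\qquad r^2\le\kappa^2m\phi^2,\qquad m\phi^2\ge10^8.
\end{equation}
Define
\[
S=\frac{G^TA'G}{m},\qquad Z=\frac{G^TA''G-\tr(A'')I}{m},\qquad R=\sum_{i=1}^m\bigl(|\lambda_i(Z)|-\kappa/2\bigr)_+.
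\]
The matrices $S$ and $Z$ involve different rows of $G$ and are independent. The nonzero eigenvalues of $S$ are $a_1y_1,\dots,a_ry_r$, with $y_i$ as in Lemma \ref{lem:wishart}.

\emph{Step 1: a deterministic bound.} Let $s_i=\lambda_i(S)$, $e_i=\lambda_i(S+Z)-s_i$, and $\nu=\lambda_{\lceil m/2\rceil}(S+Z)$. Lidskii's theorem \cite[Section III.4]{Bha} states that $(e_i)$ is majorized by $(\lambda_i(Z))$. Hence
\[
\sum_ie_i=\tr Z,\qquad\sum_i(|e_i|-\kappa/2)_+\le R.
\]
At least $m/2$ indices satisfy $|s_i+e_i|\ge|\nu|$, and at most $r\le m/4$ of them have $s_i\ne0$. It follows that $m(|\nu|-\kappa/2)_+\le4R$. The numbers $w_i=e_i-\nu$ therefore satisfy $\sum_i(|w_i|-\kappa)_+\le5R$.

Let $\zeta(u)=u-\psi_\kappa(u)$. Since $m\bar x=\tr A''+m\nu$ and $x_i-\bar x=s_i+w_i$, we have
\[
\Psi_{m,1}(A)=\tr A''+\tr Z+\sum_i\psi_\kappa(s_i)-\sum_i\bigl(\zeta(s_i+w_i)-\zeta(s_i)\bigr).
\]
Now $0\le\zeta'(u)\le q((|u|-\kappa)_+)\le1$, and so $\zeta'\le q(s)$ on $[s-\kappa,s+\kappa]$. Consequently
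\[
|\zeta(s+w)-\zeta(s)|\le\kappa q(s)+(|w|-\kappa)_+.
\]
We also have $|\psi_\kappa(s)-\psi_0(s)|=\int_{(|s|-\kappa)_+}^{|s|}(1-\psi_0'(u))\,du\le\kappa q(s)$. Combining these facts with Lemma \ref{lem:scalar} gives
\begin{equation}\label{eq:pointwise}
|\Psi_{m,1}(A)-\tr A-\tr Z|\le(1+32\kappa)\Bigl(\|A'\|_F^2+\sum_{i=1}^rh(y_i)\Bigr)+5R.
\end{equation}

\emph{Step 2: the remainder $R$.} Let $\|Z\|_{(j)}$ be the sum of the $j$ largest singular values of $Z$. Then $R=\max_{0\le j\le m}(\|Z\|_{(j)}-j\kappa/2)$, and $\|Z\|_{(j)}$ is the maximum of $\tr(U^TZV)$ over $U,V$ in the spectral norm unit ball of $\R^{m\times j}$. By a volume comparison, this ball contains a $\frac14$-net $\mathcal N_j$ with at most $9^{mj}$ points. Bilinearity gives
\[
\|Z\|_{(j)}\le2\max_{U,V\in\mathcal N_j}\tr(U^TZV).
\]
For fixed $U$ and $V$, the variable $\frac{m}{4\tau}\tr(U^TZV)$ is a centered Gaussian quadratic form with matrix $\frac1{8\tau}(UV^T+VU^T)\otimes A''$. This matrix has spectral norm at most $1/4$ and squared Frobenius norm at most $j\phi^2/(16\tau^2)\le mj/16$. Theorem \ref{thm:hw} and the identity $\kappa/(16\tau)=25/4$ now give
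\begin{equation}\label{eq:R}
\E e^{mR/(8\tau)}\le1+\sum_{j\ge1}81^{mj}e^{mj/8}e^{-25mj/4}\le1+\sum_{j\ge1}e^{-mj}\le2.
\end{equation}

\emph{Step 3: exponential moments.} Since $\theta(1+32\kappa)\le1-\kappa$, Lemma \ref{lem:wishart} shows that
\[
\log\E\exp\Bigl(\theta m(1+32\kappa)\Bigl(\|A'\|_F^2+\sum_ih(y_i)\Bigr)\Bigr)\le(1-\kappa)m\|A'\|_F^2+r^2\log(2/\kappa).
\]
Next we apply H\"older's inequality with exponents $1/\theta$ and $1/(40\kappa)$, followed by Theorem \ref{thm:hw} and \eqref{eq:R}:
\begin{align*}
\log\E\exp\bigl(\theta m(\pm\tr Z+5R)\bigr)
&\le\theta\log\E e^{\pm m\tr Z}+40\kappa\log\E e^{mR/(8\kappa)}\\
&\le\frac{\theta m\|A''\|_F^2}{1-2\tau}+40\kappa\log2.
\end{align*}
Note that $\theta/(1-2\tau)\le1-\kappa$. By \eqref{eq:pointwise} and independence, the quantity in the theorem is at most
\[
(1-\kappa)m\phi^2+r^2\log(2/\kappa)+40\kappa\log2.
\]
By \eqref{eq:sizes} and $\kappa\log(2/\kappa)\le1/2$, each of the last two terms is at most $\kappa m\phi^2/2$.
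\end{proof}

We can now state the main result. Given positive numbers $\phi_k$ and $\rho_k$, call the matrices $\{A_k\}$ \emph{admissible} if $\|A_k\|_F\le\phi_k$ and $\|B_k\|_2\le\rho_k$ for all $k$. Define
\begin{equation}\label{eq:nk}
n_k=\min\bigl\{\rho_k\gamma/\varepsilon,\ (\phi_k\gamma/\varepsilon)^{2/3}\bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
For all symmetric matrices $\{A_k\}$, all sample sizes ${\bf m}$, and all choices of the parameters in Section \ref{sec:parameters},
\begin{equation}\label{eq:general}
\Pr\bigl(|\widetilde\Gamma_{\bf m}-\tr(\widehat A)|\ge\varepsilon\bigr)\le2\exp\left(\frac{-\varepsilon^2/4}{\sum_kv_k/m_k+\varepsilon\max_kb_k/m_k}\right).
\end{equation}
In particular, suppose the matrices are admissible. Take $\mathcal F=\{k:c_0\eta^{-3}\phi_k/\sqrt{m_k}<\rho_k\}$, and take $(v_k,b_k)=(\phi_k^2,\rho_k)$ for $k\notin\mathcal F$. Then \eqref{eq:main} holds. If in addition $0<\delta<1$ and
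\begin{equation}\label{eq:samples}
m_k\ge\max\Bigl\{\frac{\mu\phi_k}{\sqrt{C_k}},\ \frac{c_0n_k}{\eta^3}\Bigr\},\qquad\mu=4(1+\eta)^2\varepsilon^{-2}\gamma\sum_{k=1}^L\phi_k\sqrt{C_k},
\end{equation}
then the failure probability is at most $\delta$.
\end{theorem}

\begin{proof}
Let $X_k$ be the error at level $k$. We have $2\lambda b<1$, and we claim that
\begin{equation}\label{eq:level}
\log\E e^{\pm\lambda X_k}\le\frac{\lambda^2v_k/m_k}{1-2\lambda b}.
\end{equation}
At a Hutchinson level, $X_k$ is an average of $m_k$ independent copies of $z^TB_kz$. For $k\notin\mathcal F$, the claim is therefore a consequence of Theorem \ref{thm:hw}. If $k\in\mathcal F$ and $t_k\phi_k<\kappa$, then $\lambda\|B_k\|_2/m_k\le\kappa$. The same theorem gives the bound $\lambda^2\phi_k^2/((1-2\kappa)m_k)\le\lambda^2v_k/m_k$.

At a filtered level, the inequality $\lambda<m_k/(2b_k)$ gives $t_k\phi_k\le\phi_k/b_k\le10^{-4}\kappa^3\sqrt{m_k}$. Theorem \ref{thm:single} then gives the bound $\lambda^2\phi_k^2/(\theta^2m_k)$. Since $\theta^{-2}=(1-\eta/5)^{-2}\le1+\eta$, this proves \eqref{eq:level}.

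Summing over $k$, we find that the total error has log-moment generating function at most $\lambda^2v/(1-2\lambda b)=\lambda\varepsilon/2$ at $\pm\lambda$. Markov's inequality bounds the failure probability by $2e^{-\lambda\varepsilon/2}$. This is \eqref{eq:general}, and \eqref{eq:main} follows.

Finally, assume \eqref{eq:samples}. The first entry of the maximum gives $v\le\varepsilon^2/(4(1+\eta)\gamma)$. The second implies, for each $k$, that $m_k\ge8\rho_k\gamma/(\eta\varepsilon)$ or $m_k^{3/2}\ge8c_0\phi_k\gamma/(\eta^4\varepsilon)$. Hence $b\le\eta\varepsilon/(8\gamma)$, and $v+\varepsilon b\le\varepsilon^2/(4\gamma)$.
\end{proof}

After rounding, the sample sizes in \eqref{eq:samples} have total cost at most
\begin{equation}\label{eq:cost}
4(1+\eta)^2\varepsilon^{-2}\gamma\Bigl(\sum_k\phi_k\sqrt{C_k}\Bigr)^2+\sum_kC_k\bigl(1+c_0\eta^{-3}n_k\bigr).
\end{equation}
Theorem \ref{thm:ht}, with either constant, requires $m_k$ to be at least of order $\rho_k\gamma/\varepsilon$. For instance, if the cost is dominated by a level with $\phi_k=\rho_k=\varepsilon\gamma^{-1/4}$, the required number of samples there falls from order $\gamma^{3/4}$ to order $\gamma^{1/2}$. Taking $\mathcal F=\emptyset$ in \eqref{eq:general} recovers the earlier estimator with the constant $4$.

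\begin{example}
Let $L=1$, $A_1={\bf 1}{\bf 1}^T/d$, and $\varepsilon=m^{1/3}$. As $d\to\infty$, Hutchinson's estimate converges in distribution to $\chi_m^2/m$. For large $m$, its true limiting failure probability is therefore $\exp(-(\frac12+o(1))m^{4/3})$. Letting $\eta\to0$ slowly in \eqref{eq:main} gives $\exp(-(\frac14-o(1))m^{5/3})$ for the filtered estimator.
\end{example}

\begin{remark}
At filtered levels we use Gaussian probes and a bound on $\|A_k\|_F$. The improvement is impossible with Rademacher probes and bounds on $B_k$ alone. Indeed, let $A=\pm\rho({\bf 1}{\bf 1}^T/d-I)$. Its off-diagonal part has Frobenius norm at most $\rho$, and its trace is $\mp\varepsilon$ with $\varepsilon=\rho(d-1)$. With probability $2^{-m\varepsilon/\rho}$, every probe is $\pm{\bf 1}$ and every response is zero. Any estimate computed from these matvecs fails with probability at least $\frac12\cdot2^{-m\varepsilon/\rho}$ for one of the two signs.
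\end{remark}

\section{Lower bounds for multilevel methods}\label{sec:lower}
In this section, a \emph{method} is any measurable randomized algorithm that performs at most $m_k$ matvecs with each $A_k$ and returns a number $\Gamma$. It is \emph{non-adaptive} if all query vectors are chosen before any response is seen. Define
\[
\delta_{\rm ad}=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{admissible }\{A_k\}}\Pr\bigl(|\Gamma-\tr(\widehat A)|\ge\varepsilon\bigr),
\]
and define $\delta_{\rm na}$ in the same way using only non-adaptive methods. As in Theorem \ref{thm:ht}, the sample sizes are fixed in advance and no relation between the $A_k$ is assumed.

\begin{theorem}\label{thm:lower}
Let $v_0=\sum_k\phi_k^2/m_k$, let $\alpha_k=\min\{\rho_k,\phi_k/(2\sqrt{m_k})\}$, and let $g\sim N(0,1)$. For every $\varepsilon>0$ and every $k$,
\begin{align}
\delta_{\rm ad}&\ge\Pr\bigl(|g|\ge\varepsilon/\sqrt{2v_0}\bigr),\label{eq:lowA}\\
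\delta_{\rm na}&\ge\tfrac12\exp\bigl(-m_k\varepsilon/(2\alpha_k)\bigr),\label{eq:lowB}\\
\delta_{\rm ad}&\ge\exp\bigl(-40m_k\varepsilon/\alpha_k-cm_k^2\log(2m_k)\bigr).\label{eq:lowC}
\end{align}
\end{theorem}

Together with \eqref{eq:main}, the first bound shows that $\log(1/\delta_{\rm ad})\sim\varepsilon^2/(4v_0)$ whenever $\varepsilon^2/v_0\to\infty$ and $\varepsilon\max_k\alpha_k/m_k=o(v_0)$. The other two show that the power $3/2$ is optimal.

We prove the three bounds in turn. Each proof uses a random input that is admissible with probability $1-o(1)$ as $d\to\infty$. It suffices to bound the average failure probability of deterministic methods. We may assume that they make exactly $m_k$ orthonormal queries at level $k$.

\subsection{The variance term}
Here we use Gaussian Wigner matrices, as in \cite{SER,WZZ}, and keep track of the constant.

\begin{proof}[Proof of \eqref{eq:lowA}]
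Fix $0<\sigma_k<\phi_k$, $s>0$, and $\varepsilon'>\varepsilon$. Let $A_k=(\vartheta_kI+\sigma_kN_k)/d$, where $\vartheta_k\sim N(0,s^2)$ and $N_k=(G_k+G_k^T)/\sqrt2$ with $G_k$ Gaussian, all independent. Then $\|A_k\|_F\to\sigma_k$, $\|B_k\|_2\to0$, and $\tr A_k-\vartheta_k\to0$ in probability.

Condition on the $\vartheta_k$ and on the responses so far. By orthogonal invariance and induction, the compression of $N_k$ to the orthogonal complement of its earlier queries is a smaller matrix of the same type. The response to a new query $z$ thus has three parts. Its components along earlier queries are already known by symmetry. The number $d\,z^TA_kz$ is a fresh $N(\vartheta_k,2\sigma_k^2)$ sample. The remainder is independent noise whose law does not involve $\vartheta_k$.

The posterior law of $\sum_k\vartheta_k$ is therefore Gaussian with variance $w=\sum_k(s^{-2}+m_k/(2\sigma_k^2))^{-1}$. Every estimate misses this sum by at least $\varepsilon'$ with probability at least $\Pr(|g|\ge\varepsilon'/\sqrt w)$. Let $d\to\infty$, and then let $s\to\infty$, $\sigma_k\to\phi_k$, and $\varepsilon'\to\varepsilon$.
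\end{proof}

\subsection{Non-adaptive methods}
For the remaining bounds, we set all levels other than $k$ to zero and drop the subscript from $A_k$, $B_k$, and $m_k$. The input will be
\begin{equation}\label{eq:hard}
A=\frac ad\bigl(\sigma uI+JM_\star J^T\bigr).
\end{equation}
Here $a,u>0$ are fixed, $\sigma$ is a uniform sign, $J\in\R^{d\times n}$ is Gaussian, and $M_\star$ is a bounded symmetric matrix. The random quantities are independent. The law of $A$ given $\sigma$ is orthogonally invariant. Since $J^TJ/d\to I$ and $\max_i|A_{ii}|\to0$, we have, in probability,
\begin{equation}\label{eq:limits}
\tr A=a(\sigma u+\tr M_\star)+o(1),\quad\|A\|_F=a\|M_\star\|_F+o(1),\quad\|B\|_2=a\|M_\star\|_2+o(1).
\end{equation}

\begin{proof}[Proof of \eqref{eq:lowB}]
Take $M_\star=\diag(I_{m+1},-I_{m+1})$, $a<\alpha_k$, and $u>\varepsilon/a$. By \eqref{eq:limits}, with probability $1-o(1)$ the input is admissible and every successful estimate has sign $\sigma$.

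By invariance, we may assume that the method observes the first $m$ columns of $A$. Write the first $m$ rows of $J$ as $[J_+\ J_-]$, and let $W_\pm=J_\pm J_\pm^T$. Apart from the factor $a/d$, the top block of the observation is $\sigma uI+W_+-W_-$. The other rows are conditionally independent with law $N(0,W_++W_-)$. So the conditional law of the observation depends only on
\begin{equation}\label{eq:pair}
(\sigma uI+W_+-W_-,\ W_++W_-).
\end{equation}

The matrices $W_\pm$ are independent Wishart matrices of order $m$ with $m+1$ degrees of freedom. Their density on the positive definite cone is proportional to $e^{-\tr(W)/2}$ \cite[Section 3.2]{Mui}. It follows that $\Pr(W\succeq uI)=e^{-mu/2}$ and that, given this event, $W-uI$ has the law of $W$.

For $\sigma=1$ condition on $W_-\succeq uI$, and for $\sigma=-1$ condition on $W_+\succeq uI$. In both cases \eqref{eq:pair} has the unconditioned law of $(W_+-W_-,\,W_++W_-+uI)$. Any guess of $\sigma$ is therefore wrong with probability at least $\frac12e^{-mu/2}$. Let $d\to\infty$, then $u\to\varepsilon/a$ and $a\to\alpha_k$.
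\end{proof}

\subsection{Adaptive methods}
The preceding input has nearly degenerate eigenvalues, which an adaptive method could exploit. We will instead choose $M_\star$ at random and use a resisting oracle in the spirit of Nemirovsky and Yudin \cite{NY}.

Let $n=3m$, and let $E$ consist of the first $m$ columns of $I_{4m}$. For $H\in\R^{n\times m}$ and symmetric $M\in\R^{n\times n}$, define
\[
S(H,M)=\begin{bmatrix}H^TMH&H^TM\\MH&M\end{bmatrix}.
\]
The oracle answers each query with a new direction. The next lemma shows that its answers are consistent with either sign $\sigma$.

\begin{lemma}\label{lem:oracle}
Let $V=[v_1\cdots v_m]$ and $\Xi=[\xi_1\cdots\xi_m]$ in $\R^{4m\times m}$ each have orthonormal columns. Assume that $E^T\Xi=0$ and $\xi_j\perp v_1,\dots,v_j$ for each $j$, and put $T_0=\Xi V^T+V\Xi^T$. Let $\mathcal Y$ be an $n$-dimensional subspace containing the columns of $E$, $V$, and $\Xi$. For each $\sigma=\pm1$ there is a matrix $S_0=S(H_0,M_0)$ such that
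\[
(\sigma EE^T+S_0)V=T_0V,\qquad\|H_0\|_F^2\le7m,\qquad\|S_0\|_2\le8,
\]
and whose compression to $\mathcal Y$ has an inverse of norm at most $300m^3$.
\end{lemma}

\begin{proof}
For $x\in\mathbb C^m$, set $y_0=Ex$ and define
\[
\beta_j=v_j^Ty_{j-1},\qquad y_j=y_{j-1}+\mathrm i\beta_j\xi_j\qquad(1\le j\le m).
\]
The orthogonality assumptions give $\|y_{j-1}\|^2=\|x\|^2+\sum_{l<j}|\beta_l|^2$, and $v_l^Ty_{j-1}=\beta_l$ for $l\le j$. Bessel's inequality then shows that $|\beta_j|\le\|x\|$.

Write $y_m=Yx$, which defines a complex matrix $Y$. We have $V^TYx=\beta$, so each row of $V^TY$ has norm at most one. Also $Y=E+\mathrm i\Xi V^TY$. Hence $E^TY=I$, $\Xi^TY=\mathrm iV^TY$, and $\|Y\|_F^2\le2m$. Furthermore,
\[
V^TT_0Y=-\mathrm iV^T(Y-E)+\mathrm iV^TY=\mathrm iV^TE.
\]
The real matrix $K=\operatorname{Re}Y+\sigma\operatorname{Im}Y$ therefore has columns in $\mathcal Y$ and satisfies
\begin{equation}\label{eq:K}
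E^TK=I,\qquad V^T(T_0-\sigma EE^T)K=0,\qquad\|K\|_F^2\le4m.
\end{equation}

Let $P$ be the orthogonal projector onto $\mathcal Y$. For $0\le t\le1$, define $F_t=T_0-\sigma EE^T+t(P-VV^T)$. This matrix is supported on $\mathcal Y$ and has norm at most $4$. The matrix $N=\Xi^TV$ is a strictly triangular contraction, and $\Xi^TF_tV=I+N^2$. A finite Neumann series gives $\|(I+N^2)^{-1}\|_2\le m$. Thus $\|F_tz\|\ge\|z\|/m$ for all $z\in\range(V)$.

Let $z\in\mathcal Y$ be a unit eigenvector of $F_t$ whose eigenvalue has magnitude at most $1/(4m)$, and let $z_\perp=(P-VV^T)z$. Then
\[
\frac{1-\|z_\perp\|}{m}\le\|F_t(z-z_\perp)\|\le\frac1{4m}+4\|z_\perp\|,
\]
so $\|z_\perp\|\ge1/(7m)$. Each of the $3m$ ordered eigenvalues of $F_t|_{\mathcal Y}$ is nondecreasing and piecewise analytic in $t$, with derivative $\|z_\perp\|^2$ for a corresponding unit eigenvector $z$. The set of $t$ for which some eigenvalue has magnitude at most $1/(300m^3)$ thus has measure at most $3m\cdot49m^2\cdot2/(300m^3)<1$. Fix $t$ outside this set.

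Let the columns of $U$ be an orthonormal basis of $\mathcal Y^\perp$, and set
\[
\Pi=P-K(K^TK)^{-1/2}U^T,\qquad S_0=\Pi^TF_t\Pi.
\]
Since $\|\Pi\|_2^2\le2$, we have $\|S_0\|_2\le8$. The compression of $S_0$ to $\mathcal Y$ is $F_t|_{\mathcal Y}$, and \eqref{eq:K} gives $S_0V=F_tV=(T_0-\sigma EE^T)V$. Finally, $S_0$ annihilates $K+U(K^TK)^{1/2}$. This matrix has top block $I$ and squared Frobenius norm at most $8m$. Calling its bottom block $-H_0$, we obtain $\|H_0\|_F^2\le7m$ and $S_0=S(H_0,M_0)$, where $M_0$ is the trailing block of $S_0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lowC}]
In \eqref{eq:hard}, take $n=3m$, $a=\alpha_k/10$, and $u=\varepsilon/a+30m$. Let $M_\star$ be uniform on the symmetric matrices of spectral norm at most $9$. By \eqref{eq:limits}, with probability $1-o(1)$ the input is admissible and every successful estimate has sign $\sigma$. It remains to bound from below the probability of guessing $\sigma$ incorrectly.

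\emph{Step 1: reduction to dimension $4m$.} We use a rotation argument of the kind found in \cite{Chewi}. Running the method on $O^TAO$, where $O$ is an independent Haar orthogonal matrix, does not change its error probability. We simulate this run while revealing $O$ only as needed.

Suppose that $O$ has been revealed on a subspace $\mathcal D$. If the $j$th query $x$ has a nonzero component orthogonal to $\mathcal D$, map the direction of that component to the direction of the projection of a fresh Gaussian vector $g_j$ onto $(O\mathcal D)^\perp$, and enlarge $\mathcal D$. Next compute $y=AOx$. If $y$ has a nonzero component orthogonal to $O\mathcal D$, give its direction a uniformly random preimage in $\mathcal D^\perp$, and enlarge $\mathcal D$ again. Return $O^Ty$. These choices have the correct conditional laws by invariance of Haar measure.

Every query to $A$ now lies in the span of $g_1,\dots,g_m$ and the earlier responses. By induction, it lies in the $A$-invariant subspace $\mathcal Z=\operatorname{span}(g_1,\dots,g_m)+\range(J)$. Conditioning on the $g_j$ and rotating, we may assume that they span the first $m$ coordinates.

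Split $J$ into its first $m$ rows $J_1$ and its remaining rows $J_2=\sqrt d\,Q\Sigma$, where $\Sigma=(J_2^TJ_2/d)^{1/2}$. The polar factor $Q$ is independent of $(\sigma,J_1,\Sigma,M_\star)$, so we may reveal it and regard it as internal randomness. The columns of $\diag(I_m,Q)$ are an orthonormal basis of $\mathcal Z$. Express $A|_{\mathcal Z}$ in this basis, and multiply on both sides by the known matrix $a^{-1/2}\diag(\sqrt{d/u}\,I_m,I_n)$. The result is
\[
T=\sigma\Omega+S(H,M),\qquad\Omega=\diag\bigl(I_m,(u/d)I_n\bigr),\quad H=\Sigma^{-1}J_1^T/\sqrt u,\quad M=\Sigma M_\star\Sigma.
\]
We have obtained a method that guesses $\sigma$ from $m$ matvecs with $T$.

The matrix $\Sigma$ is independent of $(\sigma,J_1,M_\star)$ and tends to $I$. Since $(J_1,M_\star)$ has a density, $(H,M)$ converges in total variation to $(J_1^T/\sqrt u,M_\star)$. At a cost of $o(1)$, uniformly over methods, we may give $(H,M)$ this limiting law. As $u\ge2\pi$, the density of $(\sigma,H,M)$ is then at least
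\begin{equation}\label{eq:prior}
\exp(-4mu-cm^2)\quad\text{on}\quad\mathcal B=\{\|H\|_F^2\le8m,\ \|M\|_2\le9\}.
\end{equation}
Here densities and volumes refer to counting measure for $\sigma$, and to the Lebesgue measure of the Frobenius inner product for matrices.

\emph{Step 2: inputs on which the method errs.} Fix a deterministic method for the reduced problem, with orthonormal queries $v_1,\dots,v_m$. Let $\omega=(2m)^{-c_1}$, where $c_1$ is a large absolute constant. Take $d$ so large that $\|\Omega-EE^T\|_F\le\omega$. We build a random symmetric matrix $T$ one orthogonal component at a time. The choices below can be made measurably, by using Gram--Schmidt and a rational $t$ in Lemma \ref{lem:oracle}.

When the method asks $v_j$, choose a unit vector $\xi_j$ orthogonal to the columns of $E$, to $v_1,\dots,v_j$, and to $\xi_1,\dots,\xi_{j-1}$. Let
\[
\mathcal S_j=\{wv_j^T+v_jw^T:w\perp v_1,\dots,v_{j-1}\}.
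\]
Draw the $\mathcal S_j$-component of $T$ uniformly from the ball of radius $\omega$ about $\xi_jv_j^T+v_j\xi_j^T$. The spaces $\mathcal S_j$ are mutually orthogonal, and the first $j$ components determine the response $Tv_j$.

After $m$ queries, let $\sigma$ be the opposite of the method's guess, and take $\mathcal Y$ and $S_0$ as in Lemma \ref{lem:oracle}. Let $\mathcal S_{m+2}$ consist of the symmetric matrices supported on $\mathcal Y^\perp$. Let $\mathcal S_{m+1}$ be the orthogonal complement of the other $m+1$ spaces. Draw the $\mathcal S_{m+1}$-component of $T$ uniformly from the ball of radius $\omega$ about that of $\sigma\Omega+S_0$.

Since $\sigma EE^T+S_0$ and $T_0$ agree on $\range(V)$, they have the same components in $\mathcal S_1,\dots,\mathcal S_m$. Outside $\mathcal S_{m+2}$, the matrices $T-\sigma\Omega$ and $S_0$ therefore differ by at most $(m+2)\omega$. In particular, the compression of $T-\sigma\Omega$ to $\mathcal Y$ is invertible. Choose the last component so that the Schur complement of this compression vanishes, as it does for $S_0$. Then $T-\sigma\Omega$ has rank $n$. The bounds of Lemma \ref{lem:oracle} give
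\[
\|T-\sigma\Omega-S_0\|_F\le(2m)^c\omega,
\]
with $c$ independent of $c_1$.

The $n$th singular value of $S_0=[H_0\ I]^TM_0[H_0\ I]$ is at least $1/(300m^3)$. Hence $\|M_0^{-1}\|_2\le300m^3(1+7m)$. For $c_1$ large enough, it follows that
\[
T=\sigma\Omega+S(H,M),\qquad(\sigma,H,M)\in\mathcal B,\qquad\|M^{-1}\|_2\le(2m)^c.
\]
By construction, the method errs on every input generated in this way.

\emph{Step 3: the volume of these inputs.} Let $p=m(m+1)/2=\dim\mathcal S_{m+2}$. Obtain $T_\tau$ by adding to $T$ a uniform element of the ball of radius $\tau$ in $\mathcal S_{m+2}$. In the construction of $T_\tau$, each space and each center is determined by the preceding components. By Fubini's theorem, $T_\tau$ is uniformly distributed on a set whose volume is the product of the volumes of the $m+2$ balls. Its density is therefore at most $(2m)^{cm^2}\tau^{-p}$.

For small $\tau$, there is a unique representation
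\[
T_\tau=\sigma\Omega+S(H_\tau,M_\tau)+EX_\tau E^T,
\]
and $(H_\tau,M_\tau,X_\tau)$ is within $(2m)^c\tau$ of $(H,M,0)$. For fixed $\sigma$, this parametrization has Jacobian $2^{mn/2}|\det M_\tau|^m\le e^{cm^2}$. The variable $X_\tau$ ranges over a $p$-dimensional ball of radius $(2m)^c\tau$. Integrating it out shows that $(\sigma,H_\tau,M_\tau)$ has density at most $(2m)^{cm^2}$, uniformly in $\tau$. A uniform density bound passes to weak limits, so it also holds for $(\sigma,H,M)$.

The subset of $\mathcal B$ on which the method errs thus has volume at least $(2m)^{-cm^2}$. By \eqref{eq:prior}, the error probability is at least $\exp(-4mu-cm^2\log(2m))$. Since $4mu=40m\varepsilon/\alpha_k+120m^2$, letting $d\to\infty$ completes the proof.
\end{proof}

\subsection{Optimal cost}
Let $\mathcal C_{\rm ad}$ be the least value of $\sum_km_kC_k$ for which $\delta_{\rm ad}\le\delta$, and define $\mathcal C_{\rm na}$ similarly.

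\begin{corollary}\label{cor:cost}
Let $\varepsilon>0$, $0<\delta\le1/4$, and
\[
\mathcal C_*=\frac{\gamma}{\varepsilon^2}\Bigl(\sum_{k=1}^L\phi_k\sqrt{C_k}\Bigr)^2+\sum_{k=1}^LC_k\left(1+\min\Bigl\{\frac{\rho_k\gamma}{\varepsilon},\Bigl(\frac{\phi_k\gamma}{\varepsilon}\Bigr)^{2/3}\Bigr\}\right).
\]
There is an absolute constant $c$ such that
\[
\frac{\mathcal C_*}{c}\le\mathcal C_{\rm na}\le c\,\mathcal C_*,\qquad\frac{\mathcal C_*}{c(\log\gamma)^{1/3}}\le\mathcal C_{\rm ad}\le\mathcal C_{\rm na}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:cost} with $\eta=1$. For the lower bounds, write $\gtrsim$ for inequality up to an absolute constant, and suppose that $\delta_{\rm ad}\le\delta$. Then \eqref{eq:lowA} gives $\varepsilon^2/v_0\gtrsim\gamma$. By the Cauchy--Schwarz inequality,
\[
\sum_km_kC_k\ge\frac1{v_0}\Bigl(\sum_k\phi_k\sqrt{C_k}\Bigr)^2\gtrsim\frac\gamma{\varepsilon^2}\Bigl(\sum_k\phi_k\sqrt{C_k}\Bigr)^2.
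\]
We also have $m_k\ge1$ and $m_k\ge\phi_k^2/v_0\gtrsim\phi_k^2\gamma/\varepsilon^2$.

If $\delta_{\rm na}\le\delta$, then \eqref{eq:lowB} gives $m_k\varepsilon/\alpha_k\gtrsim\gamma$. This means that $m_k\gtrsim n_k$, with $n_k$ as in \eqref{eq:nk}, and proves the non-adaptive bound.

In the adaptive case, \eqref{eq:lowC} gives either the same conclusion or $m_k^2\log(2m_k)\gtrsim\gamma$. The latter implies $m_k^2\gtrsim\gamma/\log\gamma$. Multiplying by $m_k\gtrsim\phi_k^2\gamma/\varepsilon^2$ yields $m_k^3\gtrsim n_k^3/\log\gamma$. In both cases $m_k\gtrsim n_k/(\log\gamma)^{1/3}$, as required.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The spectral norm term in the bound of Hallman and Troester can be reduced by changing the estimator, without any additional matvecs. The resulting bound has the best possible leading constant up to the factor $1+\eta$, and its cost has the optimal order among non-adaptive methods.

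We do not know whether adaptivity can gain the remaining factor $(\log\log(2/\delta))^{1/3}$ in Corollary \ref{cor:cost}. Our lower bounds also leave room for methods that exploit relations between the levels, as when all the $A_k$ are polynomials in one matrix. For practical use, the main questions are how small $c_0$ can be made and whether the bounds $\phi_k$ can be replaced by estimates from a pilot sample.

\end{document}
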